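# Global Optimality of Restarted Monte Carlo Gradient Projection for Nonconvex Open-Loop Control with Matched Additive Noise and a Strict Maximum Principle

Claude

*Autonomous unpublished manuscript*

**Abstract:** A stochastic optimal control problem with deterministic controls is studied without any convexity of the objective. The data have bounded Lipschitz derivatives, the control set is compact and convex, and the noise is additive and acts in every controlled direction. We prove that the sampling error makes the ordinary Monte Carlo gradient projection method a global method. Suppose that the averaged Hamiltonian is strongly convex in the control along an optimal process. Then, for every $\eta>0$ and suitable parameters, one run from any initial control is $\epsilon$-optimal with probability at least a constant times $\epsilon^{\kappa/2+\eta}$. Here $\kappa$ is a normalized variance of the sampled gradient, bounded independently of the state and control dimensions. Restarts, compared by multilevel Monte Carlo (MLMC), give a global $\epsilon$-minimizer with cost exponent $\kappa/2+2+\eta$. This exponent is optimal up to an additive constant among methods that access the constraint through projections. Dimension-independent exponents are also obtained for regular bang-bang optima of systems with additive control, and for the first-order conditions of nonmonotone control-affine games with strongly convex control costs.

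**Keywords:** gradient projection; multilevel Monte Carlo; nonconvex stochastic control; global optimization; change of measure

## 1. Introduction

Many controls must be fixed before the noise in the system is observed. The gradient of such a problem is an expectation, so it can be sampled in any dimension, and the gradient projection method is a standard solver. Du, Shi and Liu [2] sample a pathwise adjoint equation, Gong et al. [3] solve a backward equation, and Archibald, Bao and Yong [4] use single-sample gradients. Following related work on random PDEs [5], Ye and Luo [1] estimate the gradient by the MLMC method [6] and keep its error proportional to the last step.

The convergence theorems of [1,3] assume that the derivative of the objective is uniformly monotone. Nonlinear dynamics easily destroy this property, and the problem may then have many local minima. It is natural to ask whether the method can still find the optimal control, and at what cost.

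The results known to us do not answer this question. Successive approximation methods for nonconvex problems [7,8] reduce the residual of the maximum principle, which does not single out the best extremal. The global theorem of [9] concerns feedback controls. Complete search in Hilbert space [10] has bounds that are superpolynomial in $1/\epsilon$. General bounds for noisy gradient methods are exponential in the dimension [11] or in the inverse step size [12]. For sampling-based optimization, the analysis in [13] needs a Gibbs measure concentrated near the minimizer, and the sample bound in [14] has an exponent equal to the number of decision variables.

In this work we assume smooth data and additive noise that acts in the controlled directions. Monotonicity is replaced by a strict form of the maximum principle at a single optimal control. No condition is placed on the other critical points.

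* Under the Legendre condition, one run of the Monte Carlo (MC) gradient projection method succeeds with probability at least $\epsilon^{\kappa/2+\eta}/C$, uniformly in the dimensions (Theorem 1). The condition is automatic for control-affine dynamics with a strongly convex control cost.
* A polynomial bound also holds for regular bang-bang optima of systems with additive control. No regularization is added (Theorem 2).
* In both cases restarts solve the problem globally at polynomial cost (Theorem 3). They also solve the first-order conditions of control-affine games with strongly convex control costs (Theorem 4).
* The term $\kappa/2$ in the exponent is optimal up to an additive constant for projection methods (Theorem 5). With exact gradients, the success probability can be exponentially small in the dimension (Theorem 6).

The proof asks how likely it is that all simulated states look as if they had been generated by the optimal control. When they do, the forward equation drops out of the iteration. What remains is a backward Volterra equation, which is monotone in a weighted norm, so the iterates converge to the optimum. If the sampling error and the distance to the optimum decay at the same rate, each iteration costs a bounded amount of relative entropy. This balance is suggested by the tolerance rule of [1], although our sample sizes are fixed in advance.

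Several tools are borrowed. The entropy inequality in Lemma 4 is standard in bandit lower bounds [15], and the exponential weight is Bielecki's. The logarithmic entropy sum resembles the redundancy of plug-in codes [16]. The partial shift in Theorem 2 is in the spirit of asymptotic coupling [17].

Section 2 states the problem. Section 3 recalls the two numerical methods. Section 4 contains the convergence and cost analysis, Section 5 gives the lower bounds, and Section 6 concludes.

## 2. Stochastic Optimal Control Problem

Let $W$ be a standard Brownian motion in $\mathbb R^d$, and let $K\subset\mathbb R^m$ be compact and convex. The set $U_{ad}$ consists of the deterministic measurable maps $u:[0,T]\to K$. We write $|\cdot|$ for Euclidean and operator norms, and $\|\cdot\|$, $(\cdot,\cdot)$ for the norm and inner product of $L^2(0,T)$. The problem is

$$\min_{u\in U_{ad}}J(u)=E\Big[\int_0^Th(y_t)\,dt+\psi(y_T)\Big]+\int_0^Tj(u_t)\,dt,\tag{1}$$

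where $y=y^u$ solves

$$dy_t=f(y_t,u_t)\,dt+\Sigma\,dW_t,\qquad y(0)=y_0,\tag{2}$$

and $\Sigma$ is a constant matrix with pseudoinverse $\Sigma^+$. Points of $K$ are denoted by $a$.

**Hypothesis 1 (H1).** The derivatives $f_y,f_a,\nabla h,\nabla\psi,\nabla j$ exist on $\mathbb R^d\times K$, are bounded by $\Lambda$, and are $\Lambda$-Lipschitz in each argument. Moreover $\operatorname{diam}K\le\Lambda$.

**Hypothesis 2 (H2, matched noise).** There is $\sigma>0$ such that, for all $y$ and all $a,a'\in K$, the vector $f(y,a)-f(y,a')$ lies in the range of $\Sigma$ and

$$|\Sigma^+(f(y,a)-f(y,a'))|\le|a-a'|/\sigma .$$

Given H1, Hypothesis H2 holds whenever $\Sigma\Sigma^\top\succeq(\Lambda\sigma)^2I$. It also allows noise-free coordinates, such as time. A scalar equation with diffusion coefficient $g(y)$ reduces to this setting by the substitution $x=\int_0^ydz/g(z)$, provided that $f,g,1/g,g',g'',g'''$ are also bounded.

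Put
$$D=1+\operatorname{tr}\Sigma\Sigma^\top+\max_{a\in K}|f(y_0,a)|^2.$$
One unit of cost is an evaluation of the data or their derivatives, a projection onto $K$, a random vector, a table lookup, or a matrix–vector operation. The dimensions enter our bounds only through this unit and through $D$.

Throughout, $\epsilon,\alpha\in(0,1/2]$. Constants $C$ may change from line to line. Unless more is stated, they depend only on $\Lambda,T,\sigma$ and the number $\lambda$ of Section 4. They never depend on $d,m,D,\epsilon$ or the grid.

## 3. Review of the Gradient Projection and MLMC Methods

### 3.1. Gradient Projection Method

For $u\in U_{ad}$ and any continuous path $y$, define the pathwise adjoint $p=p(u,y)$ and the sample gradient $G$ by

$$-\dot p_t=f_y(y_t,u_t)^\top p_t+\nabla h(y_t),\qquad p_T=\nabla\psi(y_T),\tag{3}$$

$$G(u,y)_t=f_a(y_t,u_t)^\top p_t+\nabla j(u_t).$$

The path $y$ need not be the state generated by $u$.

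**Lemma 1.** *Let H1 hold, and set $C_1=\Lambda^2(1+T)e^{2\Lambda T}$. If $f_y$ does not depend on $a$, set $C_1=0$ instead. Then $|p|,|\dot p|,|G|\le C$, and*

$$|p_t(u,y)-p_t(u',y)|\le C_1\int_t^T|u_s-u'_s|\,ds,\qquad\|G(u,y)-G(u',y)\|\le C\|u-u'\|,\tag{4}$$

$$\|p(u,y)-p(u,y')\|_{H^1}\le C\big(\|y-y'\|+|y_T-y'_T|\big),\tag{5}$$

$$\sup_t|y^u_t-y^{u'}_t|\le C\|u-u'\|,\qquad E|y^u_t-y^u_s|^2\le CD|t-s|.\tag{6}$$

*The Gâteaux derivative is $J'(u)=E\,G(u,y^u)$, and it is $C$-Lipschitz on $U_{ad}$.*

**Proof.** Gronwall's lemma in (3) gives $|p|\le\Lambda(1+T)e^{\Lambda T}$, which also bounds $\dot p$ and $G$. Subtracting two copies of (3) and applying Gronwall's lemma again gives (4) and (5). The same argument for (2), with $|f(y,a)|\le\sqrt D+\Lambda|y-y_0|$, gives (6).

For fixed $W$, the function $y-\Sigma W$ solves an ordinary differential equation. The classical adjoint formula shows that $G(u,y^u)$ is the gradient of the cost along this path. Since $G$ is bounded, we may differentiate under the expectation. The Lipschitz bound follows from (4)–(6). $\square$

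Let $\mathbf P$ be the projection onto $U_{ad}$. It acts pointwise in time. A control $u^*$ is *stationary* if $u^*=\mathbf P(u^*-\rho J'(u^*))$ for all $\rho>0$. Every minimizer is stationary.

Let $\tau=T/N$ and $t_k=k\tau$. Denote by $U_N$ the admissible controls that take a constant value $u_k$ on each $[t_k,t_{k+1})$. For $u\in U_N$, start from $\hat y_0=y_0$ and compute

$$\begin{aligned}\hat y_{k+1}&=\hat y_k+\tau f(\hat y_k,u_k)+\Sigma(W_{t_{k+1}}-W_{t_k}),\\ \hat p_k&=\hat p_{k+1}+\tau\big(f_y(\hat y_k,u_k)^\top\hat p_{k+1}+\nabla h(\hat y_k)\big),\qquad\hat p_N=\nabla\psi(\hat y_N).\end{aligned}$$

Let $\hat G(u,W)$ equal $f_a(\hat y_k,u_k)^\top\hat p_{k+1}+\nabla j(u_k)$ on $[t_k,t_{k+1})$.

**Algorithm 1: MC gradient projection**

1. Input $u^{(0)}\in U_N$, step sizes $\rho_i$ and sample sizes $M_i$, $1\le i\le n$.
2. For $i=1,\dots,n$, draw new independent Brownian paths $W^{i,\nu}$ and set
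$$Y_i=\frac1{M_i}\sum_{\nu=1}^{M_i}\hat G(u^{(i-1)},W^{i,\nu}),\qquad u^{(i)}=\mathbf P(u^{(i-1)}-\rho_iY_i).$$
3. Return $u^{(n)}$.

The iterates stay in $U_N$, and a run costs at most $CN\sum_iM_i$. Given $u^*\in U_{ad}$, we write $\delta_i=u^{(i)}-u^*$. The variational inequality of the projection gives

$$(Y_i,\delta_i)\le\rho_i^{-1}(\delta_{i-1}-\delta_i,\delta_i)\le\|\delta_{i-1}\|^2/(4\rho_i).\tag{7}$$

We shall change the law of the noise, so we need an error bound that holds path by path. Define
$$\omega(y)^2=\sum_k\int_{t_k}^{t_{k+1}}|y_t-y_{t_k}|^2dt.$$
By (6), $E\,\omega(y^u)^2\le CD\tau$ for every $u\in U_{ad}$.

**Lemma 2.** *Let H1 hold. Let $y$ solve (2) for $u\in U_N$ and an arbitrary continuous path $W$. Then*
$$\|\hat G(u,W)-G(u,y)\|\le C(\omega(y)+\tau).$$

**Proof.** Put $e_k=|\hat y_k-y_{t_k}|$, $e'_k=|\hat p_k-p_{t_k}|$ and $w_k=\int_{t_k}^{t_{k+1}}|y_t-y_{t_k}|dt$. Then $e_0=0$ and $e'_N\le\Lambda e_N$. Since $p$ and $\dot p$ are bounded,

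$$e_{k+1}\le(1+\Lambda\tau)e_k+\Lambda w_k,\qquad e'_k\le(1+\Lambda\tau)e'_{k+1}+C(w_k+\tau e_k+\tau^2).$$

As $\sum_kw_k\le\sqrt T\,\omega(y)$, we get $e_k,e'_k\le C(\omega(y)+\tau)$. On the $k$th interval, the two gradients differ by at most $C(|y_t-y_{t_k}|+e_k+e'_{k+1}+\tau)$. $\square$

### 3.2. MLMC Method

We use MLMC to compare the outputs of different runs. These outputs may be rough in time, so the control is evaluated at random times, as in [18].

**Lemma 3.** *Let H1 hold and $u\in U_N$. Then $J(u)$ can be computed to within $\epsilon$, with probability at least $1-\alpha$, at cost*
$$C\big(N+D\epsilon^{-2}\log^2(D/\epsilon)\log(1/\alpha)\big).$$

**Proof.** The integral of $j(u)$ is computed exactly. Let $F$ be the random variable in (1). On level $l$, use the Euler scheme with step $\tau_l=2^{-l}T$ and control value $u(s_k)$, where the $s_k$ are uniform on the steps and independent of each other and of $W$. Put $F_l=\tau_l\sum_{k<2^l}h(\hat y_k)+\psi(\hat y_{2^l})$.

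Given $W$, the variables

$$\zeta_k=\int_{t_k}^{t_{k+1}}f(y_{t_k},u_t)\,dt-\tau_lf(y_{t_k},u(s_k))$$

are independent, centered and bounded by $\Lambda^2\tau_l$. The discrete Gronwall lemma bounds $\max_k|\hat y_k-y_{t_k}|$ by $C(\omega(y)+\max_k|\zeta_0+\dots+\zeta_k|)$. Doob's inequality then gives $E|F_l-F|^2\le CD2^{-l}$. Also $\operatorname{Var}F\le CD$ by (6).

Take the least $L$ with $2^L\ge CD\epsilon^{-2}$. For $0\le l\le L$, use $\lceil CD\epsilon^{-2}(L+1)2^{-l}\rceil$ samples of $F_l-F_{l-1}$, where $F_{-1}=0$ and both terms use the same $W$. The resulting estimator has mean square error at most $\epsilon^2/4$ and costs at most $CD\epsilon^{-2}(L+1)^2$. It is $\epsilon$-accurate with probability at least $3/4$. Return the median of $\lceil C\log(1/\alpha)\rceil$ independent copies. $\square$

## 4. Global Optimization Based on Gradient Projection

Fix a stationary control $u^*$, and write $y^*=y^{u^*}$ and $p^*=p(u^*,y^*)$. The averaged Hamiltonian is

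$$\mathcal H_t(a)=E[p^*_t\cdot f(y^*_t,a)]+j(a).$$

The maximum principle says that an optimal control minimizes $\mathcal H_t$. We use either of two strict forms of it, each with a constant $\lambda>0$.

**Hypothesis 3 (H3, Legendre condition).** For almost every $t$, the function $\mathcal H_t$ is $\lambda$-strongly convex on $K$.

**Hypothesis 4 (H4, regular bang-bang control).** We have $f(y,a)=b(y)+Ba$, the function $j$ is affine, and for all $u\in U_{ad}$,

$$(J'(u^*),u-u^*)\ge\lambda\|u-u^*\|_*^2,\qquad\text{where }\ \|w\|_*^2=\sum_{\ell=1}^m\|w_\ell\|_{L^1}^2 .$$

If $f$ is affine in $a$ and $j$ is $\lambda$-strongly convex, H3 holds at every stationary control.

The inequality in H4 follows from the usual condition on switching functions [19]. Suppose that $K$ is a box with side lengths $L_\ell$, and that
$$\operatorname{meas}\{t:|J'(u^*)_\ell(t)|\le s\}\le s/(4\lambda L_\ell)\qquad\text{for all }s>0.$$
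For $w=u-u^*$, stationarity gives $J'(u^*)_\ell w_\ell\ge0$ almost everywhere. Hence $\int J'(u^*)_\ell w_\ell\,dt\ge s(\|w_\ell\|_{L^1}-s/(4\lambda))$. Now take $s=2\lambda\|w_\ell\|_{L^1}$ and sum over $\ell$.

### 4.1. Change of Measure

Let $X^{i,\nu}$ be independent Brownian motions under a probability $\mathbb Q$. A *shifted run* is Algorithm 1 applied to the paths

$$W^{i,\nu}_t=X^{i,\nu}_t+\int_0^tv^{i,\nu}_s\,ds.$$

The shifts are bounded and progressively measurable: $v_t^{i,\nu}$ depends only on the batches before the $i$th and on $X^{i,\nu}$ up to time $t$. They may use $u^*$, since a shifted run serves only for the analysis. Put

$$\mathcal E=\frac12\sum_{i,\nu}E_{\mathbb Q}\|v^{i,\nu}\|^2 .$$

**Lemma 4.** *Suppose that a shifted run ends in a Borel set $A$ with probability at least $\pi_0>0$. Then Algorithm 1 ends in $A$ with probability at least $\exp(-(\mathcal E+\log2)/\pi_0)$.*

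**Proof.** Concatenate the paths in lexicographic order, and define $d\mathbb P=Z\,d\mathbb Q$ with

$$Z=\exp\Big(-\sum_{i,\nu}\int_0^Tv^{i,\nu}\cdot dX^{i,\nu}-\frac12\sum_{i,\nu}\|v^{i,\nu}\|^2\Big).$$

The shifts are bounded, so Girsanov's theorem applies. Under $\mathbb P$ the $W^{i,\nu}$ are independent Brownian motions, and the iterates have the law of the true algorithm.

The relative entropy of $\mathbb Q$ with respect to $\mathbb P$ is $-E_{\mathbb Q}\log Z=\mathcal E$. Let $x$ and $x'$ be the probabilities of $\{u^{(n)}\in A\}$ under $\mathbb Q$ and $\mathbb P$. Jensen's inequality on this event and on its complement gives

$$\mathcal E\ge x\log\frac x{x'}+(1-x)\log\frac{1-x}{1-x'}\ge x\log\frac1{x'}-\log2.\qquad\square$$

### 4.2. Convergence under the Legendre Condition

Define the frozen gradient $\mathcal G(u)=E\,G(u,y^*)$, so that $\mathcal G(u^*)=J'(u^*)$. Set

$$(c,\beta)=\begin{cases}(\lambda,\,0),&C_1=0,\\(\lambda/2,\ 2\Lambda C_1/\lambda),&C_1>0,\end{cases}\qquad(w,w')_\beta=\int_0^Te^{2\beta t}w_t\cdot w'_t\,dt.$$

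Then $\|w\|\le\|w\|_\beta\le C\|w\|$. Since $\mathbf P$ acts pointwise, it is also nonexpansive in $\|\cdot\|_\beta$.

**Lemma 5.** *Let H1 and H3 hold. For every $u\in U_{ad}$,*
$$(\mathcal G(u)-\mathcal G(u^*),u-u^*)_\beta\ge c\|u-u^*\|_\beta^2 .$$

**Proof.** We have

$$\mathcal G(u)_t-\mathcal G(u^*)_t=\nabla\mathcal H_t(u_t)-\nabla\mathcal H_t(u^*_t)+E\big[f_a(y^*_t,u_t)^\top(p_t(u,y^*)-p^*_t)\big].$$

Write $w=u-u^*$. By H3, the first difference contributes at least $\lambda\|w\|_\beta^2$. By (4), the last term has norm at most $\Lambda C_1\int_t^T|w_s|ds$, and it vanishes if $C_1=0$.

Otherwise, $e^{\beta t}\int_t^T|w_s|ds$ is the convolution of $e^{\beta s}|w_s|$ with a kernel of integral $1/\beta$. By Young's inequality, the last term has weighted norm at most $\Lambda C_1\|w\|_\beta/\beta=\lambda\|w\|_\beta/2$. $\square$

The exponent is governed by

$$\kappa=\frac{E\|G(u^*,y^*)-J'(u^*)\|_\beta^2}{c^2\sigma^2}.\tag{8}$$

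Since $G$ is bounded, $\kappa\le C$ in all dimensions.

**Theorem 1.** *Let H1 and H2 hold, let $u^*$ be a stationary control satisfying H3, and let $\eta\in(0,1)$. There is $\theta_0=\theta_0(\Lambda,T,\sigma,\lambda,\eta)\in(0,1]$ with the following property. For $0<\theta\le\theta_0$ and $q=1+\theta$, run Algorithm 1 with*

$$\rho_i=\theta/c,\qquad M_i=\lceil q^i\rceil,\qquad n=\lceil\log_q(C_2/\epsilon)\rceil,\qquad N\ge C_3D/\epsilon.$$

*Then, for every initial control,*

$$\mathbb P\big(\|u^{(n)}-u^*\|^2\le\epsilon\ \text{ and }\ J(u^{(n)})\le J(u^*)+\epsilon\big)\ge C^{-1}\epsilon^{\kappa/2+\eta}.\tag{9}$$

*Here $C_2,C_3,C\ge1$ are suitable constants that depend only on $\Lambda,T,\sigma,\lambda,\eta,\theta$.*

**Proof.** *Step 1: the shift.* Let $y^{i,\nu}$ solve (2) with control $u^*$ and noise $X^{i,\nu}$. These paths are independent copies of $y^*$. Define recursively

$$v^{i,\nu}_t=\Sigma^+\big(f(y^{i,\nu}_t,u^*_t)-f(y^{i,\nu}_t,u^{(i-1)}_t)\big).$$

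By H2, $|v_t^{i,\nu}|\le|\delta_{i-1}(t)|/\sigma$. Also by H2, the same path $y^{i,\nu}$ solves (2) with control $u^{(i-1)}$ and noise $W^{i,\nu}$. Lemma 2 therefore gives

$$Y_i=\bar G_i+r_i,\qquad\bar G_i=\frac1{M_i}\sum_\nu G(u^{(i-1)},y^{i,\nu}),\qquad E_{\mathbb Q}\|r_i\|_\beta^2\le CD\tau.\tag{10}$$

*Step 2: convergence of the shifted run.* Fix $\gamma\in(0,1/2)$, and write $\rho=\theta/c$. The constants in this step do not depend on $\theta$.

Given the earlier batches, $\bar G_i$ has mean $\mathcal G(u^{(i-1)})$. By (4) and (8), each of its terms has variance at most

$$(c\sigma\sqrt\kappa+C\|\delta_{i-1}\|_\beta)^2\le c^2\sigma^2(\kappa+\gamma)+C_\gamma\|\delta_{i-1}\|_\beta^2$$

in the weighted norm. Put $z_i=\delta_{i-1}-\rho(\bar G_i-J'(u^*))$. Lemma 5 and (4) show that

$$E_{\mathbb Q}\big[\|z_i\|_\beta^2\mid\text{earlier batches}\big]\le(1-2\theta+C_\gamma\theta^2)\|\delta_{i-1}\|_\beta^2+\theta^2\sigma^2(\kappa+\gamma)q^{-i}.$$

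Since $u^*$ is stationary and $\mathbf P$ is nonexpansive,

$$\|\delta_i\|_\beta^2\le\|z_i-\rho r_i\|_\beta^2\le(1+\theta^2)\|z_i\|_\beta^2+2c^{-2}\|r_i\|_\beta^2.$$

Take $N$ so large that $2c^{-2}E_{\mathbb Q}\|r_i\|_\beta^2\le\gamma\theta^2\sigma^2q^{-n}$. This determines $C_3$ once $C_2$ has been chosen. For small $\theta$, the errors $e_i=E_{\mathbb Q}\|\delta_i\|_\beta^2$ then satisfy

$$e_i\le(1-2\theta+C_\gamma\theta^2)e_{i-1}+\theta^2\sigma^2(\kappa+3\gamma)q^{-i}.\tag{11}$$

For small $\theta$ we also have $q(1-2\theta+C_\gamma\theta^2)\le1-(1-\gamma)\theta$. Multiplying (11) by $q^i$ and iterating gives

$$q^ie_i\le(1-(1-\gamma)\theta)^ie_0+\theta\sigma^2\kappa_\gamma,\qquad\kappa_\gamma=\frac{\kappa+3\gamma}{1-\gamma}.\tag{12}$$

*Step 3: the entropy.* From now on, constants may depend on $\theta$ and $\gamma$. Using (12), $e_0\le C$ and $\theta\le q\log q$, we obtain

$$\mathcal E\le\frac1{2\sigma^2}\sum_{i=1}^n(q^i+1)e_{i-1}\le\frac{q\,n\theta\kappa_\gamma}2+C\le\frac{q^2\kappa_\gamma}2\log(q^n)+C.$$

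*Step 4: the objective.* The Lipschitz continuity of $J'$ and inequality (7) give

$$J(u^{(n)})-J(u^*)\le(J'(u^*),\delta_n)+C\|\delta_n\|^2\le C\big(\|\delta_{n-1}\|^2+\|\delta_n\|^2+\|Y_n-J'(u^*)\|^2\big).\tag{13}$$

By (4), (10) and (12), the right side has mean at most $Cq^{-n}$. For large $C_2$, Markov's inequality shows that the event in (9) has $\mathbb Q$-probability at least $1-\gamma$.

Since $q^n\le qC_2/\epsilon$, Lemma 4 gives (9) with the exponent $q^2\kappa_\gamma/(2(1-\gamma))$. Because $\kappa$ is bounded, this is at most $\kappa/2+\eta$ if we choose first $\gamma$ and then $\theta_0$ small enough. $\square$

If the monotonicity assumed in [1,3] holds just in a neighborhood of $u^*$, the success probability no longer decays.

**Corollary 1.** *Under the hypotheses of Theorem 1, suppose also that for some $c',r_0>0$,*

$$(J'(u)-J'(u^*),u-u^*)\ge c'\|u-u^*\|^2\qquad\text{for }u\in U_{ad},\ \|u-u^*\|\le r_0.\tag{14}$$

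*Then the parameters can be chosen with $\sum_iM_i\le C/\epsilon$ and $N\le CD/\epsilon$ so that the event in (9) has probability at least $1/C$. The constants depend also on $c'$ and $r_0$.*

**Proof.** Replace $c$ by $\min\{c,c'\}$. Lemma 5 and Theorem 1 remain valid with the corresponding $\kappa$. Take $\eta=1/2$ and a small $\theta$.

For a small $\epsilon_0\le r_0^2$, let $n_0$ be the number of iterations that Theorem 1 assigns to $\epsilon_0$. Take $n>n_0$ and $N\ge CDq^n$. Then $\|\delta_{n_0}\|^2\le\epsilon_0$ with a probability bounded below in terms of $\epsilon_0$. Condition on such a history and continue under the true law.

Let $I_i$ be the indicator that $\|\delta_k\|\le r_0$ for $n_0\le k<i$, and put $\tilde e_i=E[I_i\|\delta_i\|^2]$. Formula (10) holds with the true states, and $\bar G_i$ now has conditional mean $J'(u^{(i-1)})$. Repeat Step 2 in the unweighted norm, with (14) in place of Lemma 5. This gives

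$$\tilde e_i\le(1-2\theta+C\theta^2)\tilde e_{i-1}+Cq^{-i}.$$

Since $\epsilon_0q^{n_0}\le qC_2$, it follows that $\tilde e_i\le Cq^{-i}$, with $C$ independent of $\epsilon_0$. Thus
$$\mathbb P(I_n=0)\le r_0^{-2}\sum_{n_0\le i<n}\tilde e_i\le C\epsilon_0.$$
Fix $\epsilon_0$ so that this is at most $1/4$. The right side of (13), multiplied by $I_n$, has mean at most $Cq^{-n}$. Once $q^n\ge4C/\epsilon$, the conditional success probability is at least $1/2$. $\square$

### 4.3. Convergence for Bang-Bang Controls

Moving a switching time by $s$ changes $\|u-u^*\|^2$ by order $s$ rather than $s^2$. The shift of Theorem 1 would therefore cost too much entropy. We instead shift only the averages of the control error over a fixed coarse partition.

**Theorem 2.** *Let H1 and H2 hold, and let $u^*$ satisfy H4. Run Algorithm 1 with*

$$\rho_i=M_i=2^i,\qquad n=\lceil\log_2(C_2/\epsilon)\rceil,\qquad N\ge C_3D/\epsilon^2.$$

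*Then, for every initial control,*
$$\mathbb P\big(J(u^{(n)})\le J(u^*)+\epsilon\big)\ge C^{-1}\epsilon^{\mu}.$$
*Here $\mu,C_2,C_3,C$ are suitable constants that depend only on $\Lambda,T,\sigma,\lambda$.*

**Proof.** In this case $G(u,y)=B^\top p+\nabla j$ does not depend on $u$, and we write $G(y)$. By Lemma 1, $\|G(y)\|_{H^1}\le C$. The embedding $H^1\subset L^\infty$, applied to each component, gives

$$|(\xi,w)|\le C\|\xi\|_{H^1}\|w\|_*.\tag{15}$$

*Step 1: the shift.* Let $\Pi$ be the averaging operator on $R$ equal subintervals of $[0,T]$. Until $R$ is fixed, no constant depends on it. Put $v^{i,\nu}=-\Sigma^+B\,\Pi\delta_{i-1}$. Both $\Pi u^{(i-1)}$ and $\Pi u^*$ take values in $K$, so H2 gives $\Sigma v^{i,\nu}=-B\,\Pi\delta_{i-1}$ and

$$\|v^{i,\nu}\|^2\le\sigma^{-2}\|\Pi\delta_{i-1}\|^2\le\frac R{T\sigma^2}\|\delta_{i-1}\|_*^2.\tag{16}$$

Let $y=y^{i,\nu}$ be the state for $(u^*,X^{i,\nu})$, and let $z=z^{i,\nu}$ be the state for $(u^{(i-1)},W^{i,\nu})$. Then

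$$z_t-y_t=\int_0^t(b(z_s)-b(y_s))\,ds+Bw_t,\qquad w_t=\int_0^t(\delta_{i-1}-\Pi\delta_{i-1})\,ds.$$

The function $w$ vanishes at the partition points, including $T$. On a subinterval $I$, each component of $w$ is bounded by the $L^1(I)$ norm of the same component of $\delta_{i-1}$. Hence $\|w\|^2\le(T/R)\|\delta_{i-1}\|_*^2$.

Gronwall's lemma gives $\sup_t|z_t-y_t-Bw_t|\le C\|w\|$. Since $w_T=0$, inequality (5) yields

$$\|G(z)-G(y)\|_{H^1}\le CR^{-1/2}\|\delta_{i-1}\|_*.$$

Moreover $z-y$ is $C$-Lipschitz in time, so $E_{\mathbb Q}\,\omega(z)^2\le CD\tau$. The $G(y^{i,\nu})$ are independent with mean $J'(u^*)$. Lemma 2 therefore gives $Y_i=J'(u^*)+\xi_i+r_i$, where

$$E_{\mathbb Q}\|\xi_i\|_{H^1}^2\le C\big(2^{-i}+R^{-1}E_{\mathbb Q}\|\delta_{i-1}\|_*^2\big),\qquad E_{\mathbb Q}\|r_i\|\le C\sqrt{D\tau}\le2^{-n}.$$

The last inequality holds if $C_3$ is large in terms of $C_2$.

*Step 2: convergence and entropy.* Put $g_i=(J'(u^*),\delta_i)$. By H4, $g_i\ge\lambda\|\delta_i\|_*^2$. From (7), (15) and the boundedness of $K$,

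$$g_i\le C2^{-i}+C\|\xi_i\|_{H^1}\sqrt{g_i}+C\|r_i\|.$$

Young's inequality gives $E_{\mathbb Q}g_i\le C(2^{-i}+R^{-1}E_{\mathbb Q}g_{i-1})$. Fix an integer $R\ge4C$. Since $g_0$ is bounded, induction gives $E_{\mathbb Q}g_i\le C2^{-i}$. By (16), $\mathcal E\le Cn$.

*Step 3: the objective.* For $u\in U_{ad}$ we have $|\int_0^t(u-u^*)ds|\le\|u-u^*\|_*$. Gronwall's lemma and (5) give $\|J'(u)-J'(u^*)\|_{H^1}\le C\|u-u^*\|_*$. Integrating along the segment from $u^*$ to $u^{(n)}$ and using (15), we find

$$J(u^{(n)})-J(u^*)\le g_n+C\|\delta_n\|_*^2\le Cg_n.$$

For large $C_2$, the shifted run succeeds with probability at least $1/2$. Lemma 4 bounds the true success probability below by $e^{-Cn}$, which proves the claim. $\square$

### 4.4. Restarted Algorithm and Its Cost

**Algorithm 2: restarted gradient projection with MLMC selection**

1. Let $\pi_*$ be the lower bound on the success probability at accuracy $\epsilon/2$, from Theorem 1, Corollary 1 or Theorem 2. Set $S=\lceil\pi_*^{-1}\log(2/\alpha)\rceil$.
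2. Run Algorithm 1 independently $S$ times, on the coarsest grid allowed.
3. Estimate $J$ at each output by Lemma 3, with accuracy $\epsilon/4$ and failure probability $\alpha/(2S)$.
4. Return the output $\hat u$ with the smallest estimate.

All runs may start from the same control. In Step 1, $\kappa$ may be replaced by any known upper bound, which then replaces it in the cost below.

**Theorem 3.** *Let H1 and H2 hold, and suppose that some global minimizer $u^*$ satisfies H3 or H4. With probability at least $1-\alpha$, Algorithm 2 returns a control with $J(\hat u)\le\min J+\epsilon$. Its cost is at most*

$$C\,D\,\epsilon^{-s}\log^4\frac D{\alpha\epsilon},\qquad s=\begin{cases}2+\kappa/2+\eta&\text{under H3},\\2&\text{under H3 and (14)},\\3+\mu&\text{under H4}.\end{cases}$$

*The constant depends also on $\eta$ in the first case, and on $c',r_0$ in the second.*

**Proof.** The probability that no run is $\epsilon/2$-optimal is at most $(1-\pi_*)^S\le\alpha/2$. The probability that some estimate is inaccurate is at most $\alpha/2$. Outside these events, $J(\hat u)\le\min J+\epsilon/2+2(\epsilon/4)$.

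One run costs at most $CD\epsilon^{-2}$ in the first two cases, and $CD\epsilon^{-3}$ in the third. Add the cost in Lemma 3 and multiply by $S$. $\square$

If $f$ is affine in $a$ and $j$ is strongly convex, no assumption on the solution is needed. Weakly convergent controls then give uniformly convergent states for each noise path. So $J$ is weakly lower semicontinuous, a minimizer exists, and it satisfies H3.

### 4.5. Games without Monotonicity

Steps 1–3 of Theorem 1 do not use the fact that $J'$ is a gradient. Consider $m_0$ players who share the state (2), with $K=K_1\times\dots\times K_{m_0}$. Player $\ell$ chooses $u_\ell$ and has a cost $J_\ell$ of the form (1), with data $h_\ell,\psi_\ell,j_\ell(a_\ell)$. Put

$$A(u)=(\partial_{u_\ell}J_\ell(u))_\ell,\qquad\mathcal R(u)=\|u-\mathbf P(u-A(u))\|.$$

The equation $\mathcal R(u)=0$ is the first-order condition for a Nash equilibrium in deterministic controls.

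**Theorem 4.** *Let H1 and H2 hold for each player, let $f$ be affine in $a$, and let each $j_\ell$ be $\lambda$-strongly convex. Apply Algorithm 1 to the stacked sample gradients. With restarts, it finds a control with $\mathcal R(u)\le\epsilon$, with probability at least $1-\alpha$, at cost $CD\epsilon^{-C}\log^2(1/\alpha)$. The constants depend also on $m_0$.*

**Proof.** Map $u\in U_{ad}$ to the control whose $\ell$th part at time $t$ minimizes
$$a_\ell\cdot E[f_{a_\ell}(y^u_t)^\top p_{\ell,t}(u,y^u)]+j_\ell(a_\ell)$$
over $K_\ell$. The minimizer is a $\lambda^{-1}$-Lipschitz function of the expectation. By Lemma 1, the map is continuous in $L^2$, and its values are uniformly bounded and uniformly $1/2$-Hölder in time. Schauder's theorem gives a fixed point $u^*$, and $\mathcal R(u^*)=0$.

Lemma 5 holds for the stacked frozen gradient, with $C_1$ replaced by $\sqrt{m_0}\,C_1$. Indeed, its pointwise part is $(\nabla j_\ell(u_\ell)-\nabla j_\ell(u_\ell^*))_\ell$. Steps 1–3 of Theorem 1, Markov's inequality and Lemma 4 now bound the probability of ending near $u^*$. Since $\mathcal R$ is $C$-Lipschitz, a run of cost $CD\epsilon^{-4}$ has $\mathcal R(u^{(n)})\le\epsilon/2$ with probability at least $\epsilon^C/C$.

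By Lemma 2, an average of $C\epsilon^{-2}$ sample gradients with $N\ge CD\epsilon^{-2}$ estimates $\mathcal R$ to within $\epsilon/4$, with probability at least $3/4$. Take medians and select as in Algorithm 2. $\square$

## 5. Examples

In both examples $T=1$, $d=m$, $y_0=0$, $h=0$, $j(a)=|a|^2/2$, and $dy=u\,dt+\sigma\,dW$. Thus H2 and H3 hold, with $c=\lambda=1$ and $\beta=0$. Writing $\bar u=\int_0^1u\,dt$, we have

$$J(u)=\tfrac12\|u\|^2+E\,\psi(\bar u+\sigma W_1).$$

### 5.1. Example 1: Sharpness of the Exponent

We hide a small feature of the constraint, in the manner of the oracle lower bounds of [20].

**Theorem 5.** *Let $k\ge1$ be an integer and let $\kappa_0>k$. There are $\psi$ and $\sigma$ in dimension $k+1$ and, for each small $\epsilon$, a finite family of sets $K$ with the following properties.*

1. *Each problem satisfies H1–H3 with constants independent of $\epsilon$, and $\kappa\le\kappa_0$ at its minimizer.*
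2. *Suppose that a randomized algorithm accesses $K$ only by projecting points onto it, and returns an admissible $\epsilon$-optimal control with probability at least $1/2$ for each $K$. Then in the worst case it uses at least $c_0\epsilon^{-k/2}$ projections, where $c_0=c_0(k,\kappa_0)>0$.*

**Proof.** Choose $\gamma\in(0,1)$ with $(1+\gamma)^2k<\kappa_0$. Let $\chi(s)=s^2+1/4$ for $s\le1/2$ and $\chi(s)=s$ for $s\ge1/2$. Put $\psi(y)=-(1+\gamma)\chi(|y|)$. Then $J(u)\ge\varphi(|\bar u|)$, with equality exactly for constant controls, where
$$\varphi(s)=s^2/2+E\,\psi(se_1+\sigma W_1).$$

As $\sigma\to0$, the function $\varphi$ tends to $s^2/2-(1+\gamma)\chi(s)$ in $C^1[0,2]$. So for small $\sigma$ we have $\varphi>\varphi(1)$ on $[0,1/2]$ and $\varphi'\le-\gamma/4$ on $[1/2,1+\gamma/2]$.

Dominated convergence also gives, uniformly for $1\le|x|\le2$,

$$\sigma^{-2}E|\nabla\psi(x+\sigma W_1)-\nabla\psi(x)|^2\longrightarrow\operatorname{tr}\big[(\nabla^2\psi(x))^2\big]=\frac{(1+\gamma)^2k}{|x|^2}.$$

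Fix $\sigma$ so small that the left side is at most $\kappa_0$ as well.

Let $\mathbb B$ be the unit ball and let $\zeta=8\epsilon/\gamma\le\gamma/2$. For a unit vector $v$, put $K_v=\operatorname{conv}(\mathbb B\cup\{(1+\zeta)v\})$. Then H1 holds with $\Lambda=4$. The minimizer is the constant control $(1+\zeta)v$, so $\kappa\le\kappa_0$. Every control with $|\bar u|\le1$ exceeds the minimum by at least $\gamma\zeta/4=2\epsilon$.

Let $\Gamma_v=\{x:x\cdot v>|x|/(1+\zeta)\}$. Outside this cone, the projections onto $K_v$ and $\mathbb B$ agree. Indeed, if $|x|>1$ and $x\notin\Gamma_v$, then $K_v$ lies in the half-space $\{z:z\cdot x\le|x|\}$. In particular $K_v\setminus\mathbb B\subset\Gamma_v$, so a successful output has $\bar u\in\Gamma_v$.

The cones have angular radius at most $\sqrt{3\zeta}$. By a volume argument, there are $S\ge c_k\zeta^{-k/2}$ disjoint ones, with $c_k>0$. The corresponding sets $K_v$ form the family.

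Suppose that the algorithm uses at most $n$ projections. Fix its randomness, and answer its queries with the projection onto $\mathbb B$. The queries and the mean of the output meet at most $n+1$ cones. For every other $v$, the algorithm behaves in the same way on $K_v$ and fails. Its average success probability is at most $(n+1)/S$, so $n\ge S/2-1$. $\square$

For problems satisfying H1–H3 with $\kappa\le\kappa_0$, where $\kappa_0>1$, the best cost exponent of a projection method therefore lies between $\kappa_0/2-1/2$ and $\kappa_0/2+2$.

### 5.2. Example 2: Failure with Accurate Gradients

Fix a nondecreasing $C^2$ function $\chi$ that equals $0$ on $(-\infty,1/2]$ and $1$ on $[3/4,\infty)$. Let $\chi_\sigma$ be its convolution with $N(0,\sigma^2)$. Fix $\sigma$ so small that $\chi_\sigma,\chi'_\sigma\le1/8$ on $(-\infty,1/4]$ and $\chi_\sigma(1)\ge7/8$.

Take $K=\mathbb B$ and $\psi(y)=-\chi(v\cdot y)$, where $|v|=1$. The constants in H1–H3 do not depend on $d$ or $v$. By Theorem 1, one run of Algorithm 1 is $1/8$-optimal with a probability bounded below uniformly in $d$.

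**Theorem 6.** *In this example, consider gradient projection with step sizes in $(0,1]$ and gradient errors of norm at most $1/8$. For every distribution of the initial control, there is a unit vector $v$ for which the probability of ever reaching a $1/8$-optimal control is at most $8e^{-d/128}$.*

**Proof.** Put $\Theta(u)=\int_0^1(v\cdot u_t)_+dt$. If $\Theta(u)\le1/4$, then $J(u)\ge-1/8$, whereas $\min J\le J(v)\le-3/8$.

We have $J'(u)=u-\chi'_\sigma(v\cdot\bar u)v$. So if $\Theta(u)\le1/4$ and $\|Y-J'(u)\|\le1/8$, then

$$\Theta(u-\rho Y)\le(1-\rho)/4+\rho/8+\rho/8=1/4.$$

Projection onto the ball does not increase $\Theta$. Thus the iterates never leave $\{\Theta\le1/4\}$ if they start there.

Now let $v$ be uniform on the sphere and independent of $u^{(0)}$. The cap estimate [21, Lemma 2.2] gives $\mathbb P(v\cdot x>1/8)\le e^{-d/128}$ for $|x|\le1$. Also
$$\Theta(u^{(0)})\le1/8+\operatorname{meas}\{t:v\cdot u^{(0)}_t>1/8\}.$$
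Markov's inequality gives $\mathbb P(\Theta(u^{(0)})>1/4)\le8e^{-d/128}$. Some fixed $v$ satisfies the same bound. $\square$

## 6. Conclusions

For smooth problems with matched additive noise, a strict maximum principle at one optimal control is enough for global optimization by restarted MC gradient projection. The cost is polynomial in $1/\epsilon$, with an exponent that does not grow with the dimensions. Under the Legendre condition, the gradient variance determines the optimal exponent for projection methods up to an additive constant. Example 2 shows that the sampling error is what performs the global search.

The results have limits. The parameters require bounds on the constants in the hypotheses, and the general bound on $\kappa$ grows very quickly with $\Lambda T$ and $1/\lambda$. No numerical performance is claimed, and the exponent $\mu$ is not claimed to be sharp. Singular arcs, multiplicative noise in several dimensions, and the adaptive sample sizes of [1] are not covered and remain for future work.

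## References

1. Ye, C.; Luo, X. A multilevel Monte Carlo approach for a stochastic optimal control problem based on the gradient projection method. *AppliedMath* **2023**, *3*, 98–116.
2. Du, N.; Shi, J.; Liu, W. An effective gradient projection method for stochastic optimal control. *Int. J. Numer. Anal. Model.* **2013**, *10*, 757–774.
3. Gong, B.; Liu, W.; Tang, T.; Zhao, W.; Zhou, T. An efficient gradient projection method for stochastic optimal control problems. *SIAM J. Numer. Anal.* **2017**, *55*, 2982–3005.
4. Archibald, R.; Bao, F.; Yong, J. A stochastic gradient descent approach for stochastic optimal control. *East Asian J. Appl. Math.* **2020**, *10*, 635–658.
5. Van Barel, A.; Vandewalle, S. Robust optimization of PDEs with random coefficients using a multilevel Monte Carlo method. *SIAM/ASA J. Uncertain. Quantif.* **2019**, *7*, 174–202.
6. Giles, M.B. Multilevel Monte Carlo path simulation. *Oper. Res.* **2008**, *56*, 607–617.
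7. Ji, S.; Xu, R. Global convergence of successive approximations for non-convex stochastic optimal control problems. arXiv:2207.01876.
8. Ji, S.; Liu, X. Soft-update MSA for nonconvex stochastic optimal control: Theory and algorithms. arXiv:2610.30585.
9. Zhou, M.; Lu, J. A policy gradient framework for stochastic optimal control problems with global convergence guarantee. arXiv:2302.05816.
10. Houska, B.; Chachuat, B. Global optimization in Hilbert space. *Math. Program.* **2019**, *173*, 221–249.
11. Raginsky, M.; Rakhlin, A.; Telgarsky, M. Non-convex learning via stochastic gradient Langevin dynamics: A nonasymptotic analysis. arXiv:1702.03849.
12. Azizian, W.; Iutzeler, F.; Malick, J.; Mertikopoulos, P. The global convergence time of stochastic gradient descent in non-convex landscapes: Sharp estimates via large deviations. arXiv:2503.16398.
13. Yi, Z.; Pan, C.; Shi, G.; Qu, G. Global convergence of sampling-based nonconvex optimization through diffusion-style smoothing. arXiv:2605.16520.
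14. Fiedler, C.; Borghi, G. Semi-global convergence and finite-sample error bounds for model predictive path integral control. arXiv:2611.26406.
15. Kaufmann, E.; Cappé, O.; Garivier, A. On the complexity of best-arm identification in multi-armed bandit models. *J. Mach. Learn. Res.* **2016**, *17*, 1–42.
16. Grünwald, P.; de Rooij, S. Asymptotic log-loss of prequential maximum likelihood codes. In *Proceedings of COLT*, 2005.
17. Hairer, M.; Mattingly, J.C.; Scheutzow, M. Asymptotic coupling and a general form of Harris' theorem with applications to stochastic delay equations. *Probab. Theory Relat. Fields* **2011**, *149*, 223–259.
18. Kruse, R.; Wu, Y. A randomized Milstein method for stochastic differential equations with non-differentiable drift coefficients. *Discrete Contin. Dyn. Syst. Ser. B* **2019**, *24*, 3475–3502.
19. Deckelnick, K.; Hinze, M. A note on the approximation of elliptic control problems with bang-bang controls. *Comput. Optim. Appl.* **2012**, *51*, 931–939.
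20. Nemirovsky, A.S.; Yudin, D.B. *Problem Complexity and Method Efficiency in Optimization*; Wiley: New York, NY, USA, 1983.
21. Ball, K. An elementary introduction to modern convex geometry. In *Flavors of Geometry*; Cambridge University Press: Cambridge, UK, 1997; pp. 1–58.
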